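# Complete Auditing of Fast Unlearning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning audit reports a lower bound on the certified-unlearning parameter $\varepsilon$. Known audits are sound, but nothing guarantees that they detect a cheap algorithm designed to evade them. We give a one-run auditor with such a guarantee. It trains no shadow models, knows nothing about the algorithm, and allows $\delta>0$. On $d$-dimensional linear regression with a constant forget fraction, it reports $\varepsilon_{\rm LB}\ge d\,e^{-O(k+1)}$ against every accurate unlearner that uses $k$ epochs and $d^{3/2-\Omega(1)}$ bits of memory. The learner and the reference algorithm are arbitrary. The bound holds for constant $k$ under any data-independent reading order, and for $k$ up to $c\log d$ under a fixed order. In the latter case it is matched by known algorithms: at signal-to-noise ratio $\rho^2$, certified unlearning takes $\Theta(\log\min\{\rho,d/\varepsilon\})$ epochs.

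## 1 Introduction

An unlearning algorithm updates a trained model so that it no longer depends on a *forget set* of examples. It is $(\varepsilon,\delta)$-certified if its output is indistinguishable from that of some reference algorithm which sees only the retained data. Retraining achieves this, and the point of unlearning is to do it more cheaply.

Sarmasarkar, Koloskova and Koyejo [1] observed that the definition protects the whole forget set at once. An auditor can therefore hide a long secret in that set and turn its partial recovery into a large lower bound on $\varepsilon$. In their experiments, fine-tuning, gradient ascent and a Hessian-based update gave bounds in the tens or higher, while certified methods gave very small bounds. They left open how to audit effectively with $\delta>0$ and how to obtain stronger attacks.

These findings raise a more basic question. Did the heuristics fail through poor design, or must *every* fast and accurate method fail an audit? Showing that a method ends far from the retrained model does not answer this. Noise can mask the difference, the learner can prepare for deletions, and the reference need not resemble retraining. A method can also be tuned to cancel the very statistic that the auditor computes.

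We show that failure is unavoidable already for linear regression, and that a single public auditor exposes it. Our contributions are as follows.

- **Auditor.** We hide Gaussian noise in the forget labels and recover it through a Chebyshev polynomial of the Hessian. One run gives a valid bound for any $\delta$ below the significance level (Lemma 4.1).
- **Completeness.** The auditor reports $\varepsilon_{\rm LB}\ge d\,e^{-O(k+1)}$ against every accurate, memory-bounded, $k$-epoch unlearner (Theorem 4.2). For constant $k$, this is linear in the size of the forget set.
- **Optimal cost.** We determine the number of fixed-order epochs that certified unlearning needs, up to constants (Theorem 6.1). At polynomial signal-to-noise ratio, even $\varepsilon=d^{0.99}$ and $\delta=1/3$ cost the same order of epochs as retraining from scratch.

## 2 Related work

One-run privacy auditing is due to Steinke, Nasr and Jagielski [2]. The closest work is [1], whose subset-level view we adopt. Its attacks are calibrated on repeated runs of the target algorithm, and their power is measured empirically. Pawelczyk et al. [3] test unlearning by correlating a model with planted Gaussian noise, also empirically. Our score has the form of a fingerprinting or score attack [4, 5]. Such attacks trace the training set as a whole, and an unlearner can deliberately cancel their contribution on the forget set. The new ingredient is a filter that makes this cancellation too expensive.

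Van Waerebeke et al. [6] prove time lower bounds for stochastic first-order unlearners that start at the exact minimiser and cannot access the forget set. Other lower bounds concern unlearners without access to the retained data [7, 8, 9], or utility without computational limits [10]. Our unlearners may reread all the data, compute arbitrary functions, and use precomputed state. To our knowledge, neither a growing lower bound on epochs nor a complete audit was known in this setting. Our upper bound is the fine-tune-and-perturb method of Neel et al. [11]; see also [12].

Memory lower bounds for regression [13, 14] concern the difficulty of becoming accurate. Here the trained model is already accurate, so the entire cost comes from forgetting.

The proof adapts several known ideas. Lemma C.2 is a linear analogue of pointer chasing [15]. We remove precomputed state by running many instances together, as in [16, 17], and we group inputs by when they are read, as in [18]. Our polynomials are the classical ones associated with Wishart matrices [19], and Lemma 4.6 is an addition formula of the kind known for free Appell polynomials [20].

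## 3 Problem setup

### 3.1 Certified unlearning

Let $\mathcal A$ be a learner and $\mathcal U$ an unlearner. A dataset $\mathcal D$ has $n$ examples, $F\subseteq[n]$ indexes the forget set, and $\mathcal D_r$ is the retain set.

**Definition 3.1** (as in [1]). The pair $(\mathcal A,\mathcal U)$ is *$(\varepsilon,\delta)$-certified* if there is a reference algorithm $\overline{\mathcal A}$ such that, for all $\mathcal D$, $F$ and measurable $S$,
$$\Pr[\mathcal U(\mathcal A(\mathcal D),\mathcal D,F)\in S]\le e^\varepsilon\Pr[\overline{\mathcal A}(\mathcal D_r)\in S]+\delta,$$
and the same holds with the two outputs exchanged.

Our lower bounds use only the displayed direction.

### 3.2 The learning task

Fix an integer $\phi\ge2$, and let $n=\phi d$, where $d$ is a multiple of $100$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_j$ and independent $\mathcal N(0,1/d)$ entries. Independently draw $\theta\sim\mathcal N(0,\rho^2I_d)$, with $\rho\ge1$, and $\xi\sim\mathcal N(0,I_n)$. Set
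$$y=X\theta+\xi,\qquad \mathcal D=(X,y),\qquad H=X^\top X .$$
Each index belongs to $F$ independently with probability $\mu\in(0,1/5]$.

The excess risk of a model $w$ is $\|w-\theta\|^2/d$. For $K\ge1$, call $w$ *$K$-accurate* if $\|w-\theta\|\le K\sqrt d$. Least squares has constant $K$.

Unless stated otherwise, constants $C$ depend only on $\phi$ and may change between lines. "With high probability" means with probability $1-o(1)$ as $d\to\infty$. In particular, the event
$$\mathcal E=\Big\{\tfrac19I\preceq H\preceq4\phi I,\ \ \|\theta\|\le2\rho\sqrt d,\ \ \|\xi\|\le2\sqrt n,\ \ \|\xi\|_\infty\le2\sqrt{\log n}\Big\}$$
holds with high probability. Appendix A lists the standard facts that we use.

### 3.3 Threat model

The auditor generates $(X,\theta,\xi,F)$ and observes only the unlearned model $W\in\mathbb R^d$. The learner and unlearner know the auditor's code. They have unlimited computation and share unlimited secret coins, independent of $(X,\theta,\xi,F)$.

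The learner sees $\mathcal D$, but not $F$, and stores $s$ bits. These hold the trained model and any checkpoints or statistics. The unlearner has free access to these bits and to the index set $F$. It reads examples one at a time and keeps $b$ bits of working memory between reads. Its output is determined by the stored bits, $F$, the coins and its final memory. We consider two kinds of *$k$-epoch* unlearner.

- **Fixed order:** it goes $k$ times through one permutation of $[n]$ chosen by the coins.
- **Arbitrary order:** it follows any sequence of $kn$ indices chosen by the coins. This includes reshuffling and sampling with replacement.

A run *succeeds* if it stays within these budgets and returns a $K$-accurate model. A run that exceeds its budget may continue in any way, for example by retraining. When analysing successful runs, we may assume that the budgets are always enforced.

## 4 The algorithm

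**Setup.** Define
$$G_0=I,\qquad G_1=(1+\phi)I-H,\qquad G_{\ell+1}=G_1G_\ell-\phi G_{\ell-1}.$$
These are rescaled Chebyshev polynomials of the second kind in $H$. Fix a significance level $\zeta\in(\delta,1)$.

**Audit procedure.**

1. Draw $(X,\theta,\xi,F)$. Train once, unlearn once, and put $u=W-\theta$.
2. For each integer $0\le\ell\le\log d$, form the guess $a^{(\ell)}=(\langle u,G_\ell x_j\rangle)_{j\in F}$ of the secret $\xi_F$. Its score is $Z_\ell=\langle a^{(\ell)},\xi_F\rangle/\|a^{(\ell)}\|$, with $0/0=0$.
3. Report
$$\varepsilon_{\rm LB}=\max\Big\{0,\ \tfrac12\big(\max_\ell Z_\ell\big)_+^2-\log\frac{1+\log d}{\zeta-\delta}\Big\}.$$

The scores take $O(nd\log d)$ arithmetic operations.

### 4.1 Lower bound on $\varepsilon$ from the scores

**Lemma 4.1 (Soundness).** If $(\mathcal A,\mathcal U)$ is $(\varepsilon,\delta)$-certified, then $\Pr[\varepsilon_{\rm LB}>\varepsilon]\le\zeta$.

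*Proof.* Condition on $X$, $\theta$, $F$ and the noise outside $F$. This fixes $\mathcal D_r$, so the reference output is independent of $\xi_F$. Each score of the reference output is therefore standard Gaussian or zero, conditionally on that output. The Gaussian tail bound and a union bound show that the reference gives $\varepsilon_{\rm LB}>\varepsilon$ with probability at most $e^{-\varepsilon}(\zeta-\delta)$. Apply Definition 3.1 for each value of $\xi_F$, and average. ∎

**Theorem 4.2 (Completeness).** Fix $\gamma\in(0,1)$. There are $C=C(\phi)$ and $c=c(\phi,\gamma)>0$ with the following property. Put $L=k+\log(K/\mu)$, and suppose
$$s,b\ge d,\qquad sb\le d^{3-\gamma},\qquad \rho\ge e^{CL},\qquad \zeta-\delta\ge1/d .$$
Suppose also that either

- (a) the order is fixed and $L\le c\log d$; or
- (b) the order is arbitrary and $k,K,\mu$ do not depend on $d$.

Then, uniformly over all learners and unlearners,
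$$\Pr\big[\text{the run succeeds and }\varepsilon_{\rm LB}<d\,e^{-CL}\big]=o(1).$$

Taking $\zeta=1/2$ and applying Lemma 4.1 gives a bound on the true parameter.

**Corollary 4.3.** Under these hypotheses and for large $d$, an $(\varepsilon,1/3)$-certified pair that succeeds with probability at least $2/3$ has $\varepsilon\ge d\,e^{-CL}$.

**Remark 4.4 (The hypotheses).** With working memory $\widetilde O(d)$, the learner may store $d^{2-\Omega(1)}$ bits, nearly the size of the dataset. The exponent $3$ cannot be increased: for polynomial $\rho$, $O(d^2\log d)$ working bits hold a rounded copy of the retain set, which gives exact unlearning in one epoch. A condition on $\rho$ is needed because retraining takes $O(1+\log\rho)$ epochs.

### 4.2 Reduction to hidden matrix products

Put $v_j=(\mathbf 1\{j\in F\}-\mu)\xi_j$. The numerator of $Z_\ell$ is
$$\langle a^{(\ell)},\xi_F\rangle=\mu\,\langle u,G_\ell X^\top\xi\rangle+\langle u,G_\ell X^\top v\rangle.\tag{1}$$
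Accuracy alone forces the first term to be close to $\mu d$.

**Lemma 4.5.** For any algorithm and any $\ell=\ell(d)$, with high probability, $K$-accuracy of $W$ implies
$$|\langle u,G_\ell X^\top\xi\rangle-d|\le C^{\ell+1}Kd\,(d^{-1/4}+1/\rho).$$

To pass the audit, the unlearner must cancel this with the second term of (1). We expand that term into products which it cannot compute.

Define polynomials $g_r^\alpha$ and $f_r^\alpha$ by
$$\Psi_\alpha(x,z)=\frac1{(1-z)(1-\alpha z)+xz}=\sum_{r\ge0}g^\alpha_r(x)z^r,\qquad \Phi_\alpha=(1-z)\Psi_\alpha=\sum_{r\ge0}f^\alpha_r(x)z^r .$$
Then $G_\ell=g_\ell^\phi(H)$. By the three-term recurrence, these polynomials and their derivatives are bounded by $C^r$ for $0\le\alpha\le\phi$ and $0\le x\le4\phi$.

Partition $[n]$ into $q$ *cells*, where cell $i$ has $\alpha_id$ rows. Let $X_i$ be $X$ with the rows outside cell $i$ set to zero, and let $H_i=X_i^\top X_i$. Split a word $\omega=(\omega_0,\dots,\omega_\ell)\in[q]^{\ell+1}$ into maximal runs of equal letters. Let these runs have letters $i_0,\dots,i_m$ and lengths $r_0+1,r_1,\dots,r_m$. We call $(i_0,\dots,i_m)$ the *reduced word* and set
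$$\Gamma_\omega=f_{r_m}^{\alpha_{i_m}}(H_{i_m})\cdots f_{r_1}^{\alpha_{i_1}}(H_{i_1})\;g_{r_0}^{\alpha_{i_0}}(H_{i_0})X_{i_0}^\top .$$

**Lemma 4.6.** For every partition, $G_\ell X^\top=\sum_\omega\Gamma_\omega$. Moreover, if $q$ and $\ell$ are fixed and the partition is independent of $X$, then
$$d^{-1}\operatorname{tr}(\Gamma_\omega\Gamma_{\omega'}^\top)-\mathbf 1\{\omega=\omega'\}\prod_{a=0}^\ell\alpha_{\omega_a}\longrightarrow0\quad\text{in probability}.$$

Now fix the coins and cut the reading sequence into $T$ consecutive stages. The *window* $I_t$ is the set of indices read in stage $t$. Choose cells that depend only on the windows. Call $\omega$ *hidden* if its reduced word satisfies both of the following conditions.

- (H1) No window meets two different cells among $i_0,\dots,i_m$.
- (H2) There are no times $t_0<\dots<t_m$ such that $I_{t_a}$ meets cell $i_a$ for every $a$.

Informally, the unlearner never sees the factors of $\Gamma_\omega$ together, and never sees them in the order in which they act.

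**Lemma 4.7.** Suppose $s,b\ge d$, $sb\le d^{3-\gamma}$ and $T,\ell\le\log d$. Put $\beta=\max_{i,\,1\le r\le\ell}|\operatorname{tr}f_r^{\alpha_i}(H_i)|/d$. For large $d$ and each hidden $\omega$, the probability that $\mathcal E$ holds, the run succeeds, and
$$|\langle u,\Gamma_\omega v\rangle|>C^{\ell+1}Kd\,(d^{-\gamma/11}+\beta)$$
is at most $2\exp(-d^{\gamma/2})$.

Lemmas 4.5 and 4.6 are proved in Appendix B. Lemma 4.7, the main technical step, is proved in Appendix C.

## 5 Two instantiations of the reduction

We now prove Theorem 4.2. Fix the coins and take $\ell=\lceil C_0L\rceil$, where $C_0=C_0(\phi)$ is large. Choose the theorem's constant $C$ large and its constant $c$ small after choosing $C_0$. Then $\ell\le\log d$. Let $\Gamma_{\rm vis}$ be the sum of $\Gamma_\omega$ over the words that are not hidden.

In each case we show that, with high probability, success implies
$$\sum_{\omega\text{ hidden}}|\langle u,\Gamma_\omega v\rangle|\le\frac{\mu d}8\qquad\text{and}\qquad\|\Gamma_{\rm vis}v\|\le\frac{\mu\sqrt d}{8K}.\tag{2}$$

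**Instantiation I: Fixed order.** Cut the permutation into $q=100\phi$ consecutive cells, so that every $\alpha_i$ equals $\alpha=1/100$. The $T=kq\le\log d$ windows cycle through these cells.

With high probability $\beta\le C^{\ell+1}d^{-1/4}$, by Fact 2 and (5) below. By Lemma 4.7 and a union bound, the at most $q^{\ell+1}$ hidden words contribute at most $C^{\ell+1}Kd^{1-\gamma/11}$. This is at most $\mu d/8$, because $L\le c\log d$.

Condition (H1) always holds here. So a word that is not hidden has a reduced word with at most $T$ letters. The sum of all $\Gamma_\omega$ with reduced word $(i_0,\dots,i_m)$ is the coefficient of $z^\ell$ in
$$(\Phi_\alpha(H_{i_m},z)-I)\cdots(\Phi_\alpha(H_{i_1},z)-I)\cdot\Psi_\alpha(H_{i_0},z)X_{i_0}^\top.\tag{3}$$

By Fact 1, with high probability all nonzero eigenvalues $x$ of all the $H_i$ lie in $[0.8,1.22]$. For these $x$ and for $|z|\le2$,
$$|1-(1+\alpha-x)z+\alpha z^2|\ge1-0.42-0.04>\tfrac12 .$$
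Hence $|\Psi_\alpha|\le2$ and $|\Phi_\alpha-1|\le7$. At $x=0$ we have $\Phi_\alpha=1/(1-\alpha z)$, and the last factor of (3) involves only nonzero eigenvalues. Thus each of the $m+1$ factors is analytic on $|z|\le2$ and has norm at most $7$ there.

Cauchy's estimate gives $\|\Gamma_{\rm vis}\|\le2(7q)^{kq}2^{-\ell}$. Since $\|v\|\le2\sqrt n$ on $\mathcal E$, the second part of (2) follows for large $C_0$.

**Instantiation II: Arbitrary order.** Let $T$ be a large constant, and use windows of size at most $2kn/T$. Put two indices in the same cell when they belong to exactly the same windows. There are at most $2^T$ cells. Here $\beta\to0$ in probability, by Fact 3 and (5), so Lemma 4.7 gives the first part of (2).

Draw $j_0,\dots,j_\ell$ independently and uniformly from $[n]$, and let $\omega$ list their cells. By Lemma 4.6,
$$d^{-1}\|\Gamma_{\rm vis}\|_F^2=\phi^{\ell+1}\Pr[\omega\text{ is not hidden}]+o_P(1).$$

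Consider two events: some window contains $j_a$ and $j_{a'}$ with $a\ne a'$; and there are times $t_0<\dots<t_\ell$ with $j_a\in I_{t_a}$ for all $a$. If neither occurs, then $\omega$ is hidden. Indeed, every window is a union of cells, so (H1) holds. If $\omega$ uses a cell that is never read, (H2) is immediate. Otherwise its letters are distinct, and (H2) is the failure of the second event.

Union bounds for the two events give
$$\phi^{\ell+1}\Pr[\omega\text{ is not hidden}]\le\frac{2(\ell+1)^2k^2\phi^{\ell+1}}T+\frac{(2\phi k)^{\ell+1}}{(\ell+1)!}.$$
This is at most $(\mu/20K)^2$ if we choose $C_0$ large and then $T$ large.

The entries of $v$ are independent of each other and of $X$. They have mean zero, variance at most $1$, and bounded fourth moments. Also $\|\Gamma_{\rm vis}\|=O(1)$ when $\|H\|\le4\phi$. Chebyshev's inequality therefore gives $\|\Gamma_{\rm vis}v\|^2\le\|\Gamma_{\rm vis}\|_F^2+O_P(\sqrt d)$, which proves (2).

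**Assembling the bound.** By (2), the second term of (1) has absolute value at most $\mu d/4$. By Lemma 4.5 and the assumptions on $L$ and $\rho$, the first term is at least $3\mu d/4$. Finally,
$$\|a^{(\ell)}\|\le\|X\|\,\|G_\ell\|\,\|u\|\le C^{\ell+1}K\sqrt d.$$
Hence $Z_\ell\ge\sqrt d\,e^{-C_1L}$ for some $C_1=C_1(\phi)$. For small $c$, this gives $Z_\ell^2\ge\sqrt d$, which dominates the $O(\log d)$ correction in $\varepsilon_{\rm LB}$. The argument applies to every sequence of algorithms and coin values, so the $o(1)$ is uniform. ∎

## 6 Unlearning algorithms audited

### 6.1 Existing algorithms

A retain loader can be simulated by running through all indices and skipping $F$, and a forget loader by skipping its complement. On our task and with $O(\log d)$-bit arithmetic, Theorem 4.2 therefore covers fine-tuning, gradient ascent, stochastic Hessian-vector updates, model clipping and rewind-to-delete. Momentum, checkpoints, added noise and secret shuffling are all allowed.

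Interleaved ascent and descent is covered too, with $k$ counting the sweeps of both loaders. Instantiation II needs only that each stage reads inside a set of size $2kn/T$ fixed by the coins. For two loaders interleaved at a fixed ratio this holds with high probability, because their positions stay within $o(n)$ of predetermined values.

### 6.2 The optimal number of epochs

**Theorem 6.1.** Fix $\phi,\gamma,\mu$ and $K\ge K_0$, where $K_0=K_0(\phi)$ is a constant. Let
$$1\le\varepsilon\le d,\qquad d^{-10}\le\delta\le\tfrac13,\qquad 1\le\rho\le d^{10},\qquad s,b\ge Cd\log d,\qquad sb\le d^{3-\gamma}.$$
Let $k^*$ be the least number of fixed-order epochs with which some $(\varepsilon,\delta)$-certified pair succeeds with probability at least $2/3$. Then, for large $d$,
$$1+k^*=\Theta\big(1+\log\min\{\rho,\ d/\varepsilon\}\big),$$
with constants depending only on $\phi,\gamma,\mu,K$.

The proof is in Appendix D. The two terms in the minimum are attained by retraining and by fine-tuning with output noise. Within this model, no method improves on the better of the two by more than constants.

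## 7 Conclusion

One explicit audit detects every unlearner that is accurate, fast and memory-bounded on Gaussian linear regression. On this task, the kind of failure observed in [1] cannot be repaired by a better heuristic.

The results are asymptotic, and we have not optimised the constants or evaluated the auditor on neural networks. Data-dependent reading orders, a growing number of reshuffled epochs, and very small forget sets remain open.

## A Standard facts

Let $\nu_\alpha$ be the Marchenko–Pastur law of mean $\alpha$. It has an atom of mass $(1-\alpha)_+$ at zero and density $\sqrt{(4\alpha-(x-1-\alpha)^2)_+}/(2\pi x)$.

**Fact 1** [21]. For fixed $\alpha$, the singular values of an $\alpha d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $o(1)$ of $[\,|1-\sqrt\alpha|,\,1+\sqrt\alpha\,]$ with high probability. An $n\times N$ matrix with $N\le d$ and independent centred entries in $[-1,1]$ has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$.

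**Fact 2** [22]. For fixed $\alpha_i\notin\{0,1\}$, the spectral distribution of $H_i$ is within Kolmogorov distance $d^{-1/4}$ of $\nu_{\alpha_i}$ with high probability. The same holds for $H$ and $\nu_\phi$. Integration by parts then controls normalised traces of polynomials in terms of their derivatives.

**Fact 3** (asymptotic freeness [23, 24]). Suppose $q$ is fixed and $\alpha_i\to\bar\alpha_i$. Let consecutive indices among $i_1,\dots,i_m$ be distinct, and let the polynomials $P_a$ satisfy $\int P_a\,d\nu_{\bar\alpha_{i_a}}=0$. Then $d^{-1}\operatorname{tr}\prod_aP_a(H_{i_a})\to0$ in probability. If some $\bar\alpha_{i_a}=0$, this is immediate because that factor has rank $o(d)$. Passing to subsequences lets us apply this fact without assuming that the $\alpha_i$ converge.

**Fact 4** [25, Theorem 5.17]. If $O$ is Haar distributed on $SO(d)$ and $\psi$ is $\lambda$-Lipschitz in Frobenius norm, then $\Pr[\psi(O)\ge\mathbb E\psi+t]\le\exp(-(d-2)t^2/24\lambda^2)$.

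## B Proofs of Lemmas 4.5 and 4.6

**Orthogonality.** For $\alpha>0$ we have $g_r^\alpha(x)=\alpha^{r/2}U_r\big((1+\alpha-x)/(2\sqrt\alpha)\big)$, where $U_r$ is the Chebyshev polynomial of the second kind. The measure $x\,\nu_\alpha(dx)/\alpha$ is the corresponding semicircle law. Dropping the superscript,
$$\int xg_rg_{r'}\,d\nu_\alpha=\alpha^{r+1}\mathbf 1\{r=r'\}.\tag{4}$$

The generating functions give $f_r=g_r-g_{r-1}$ and $xg_r=\alpha f_r-f_{r+1}$. Integrating the second identity and using (4) shows inductively that $\int f_r\,d\nu_\alpha=0$ for $r\ge1$. By (4), $f_r$ is also orthogonal to $xP(x)$ when $\deg P\le r-2$. So it is orthogonal to all polynomials of lower degree. Consequently, for $r\ge1$,
$$\int f_r^2\,d\nu_\alpha=\int f_r\,(\alpha f_{r-1}-xg_{r-1})\,d\nu_\alpha=\int xg_{r-1}^2\,d\nu_\alpha=\alpha^r .$$
Since $f_0=1$ and $g_r=f_0+\dots+f_r$, we have proved
$$\int f_rf_{r'}\,d\nu_\alpha=\alpha^r\mathbf 1\{r=r'\},\qquad\int g_r\,d\nu_\alpha=1.\tag{5}$$
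These identities extend to $\alpha=0$ by continuity.

**Proof of Lemma 4.5.** Write $G=G_\ell$, $\Lambda=H+\rho^{-2}I$ and $\hat\theta=\Lambda^{-1}X^\top y$. Condition on $X$, $y$, $F$ and the coins, with $H$ satisfying the bounds in $\mathcal E$. This fixes $W$, and the conditional law of $\theta$ is $\mathcal N(\hat\theta,\Lambda^{-1})$. Thus
$$e:=\Lambda(\hat\theta-\theta)=X^\top\xi-\rho^{-2}\theta$$
has law $\mathcal N(0,\Lambda)$, and
$$\langle u,Ge\rangle=\langle W-\hat\theta,Ge\rangle+e^\top\Lambda^{-1}Ge.$$

The first term is centred, with variance at most $C\|G\|^2\|W-\hat\theta\|^2$. Since $G$ commutes with $\Lambda$, the second has mean $\operatorname{tr}G$ and variance at most $2d\|G\|^2$. With high probability, each term deviates from its mean by at most $d^{1/4}$ standard deviations, and $\|\hat\theta-\theta\|\le4\sqrt d$. On this event, accuracy gives $\|W-\hat\theta\|\le5K\sqrt d$, and so
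$$|\langle u,Ge\rangle-\operatorname{tr}G|\le CK\|G\|d^{3/4}.$$

On $\mathcal E$, accuracy also gives $\rho^{-2}|\langle u,G\theta\rangle|\le2K\|G\|d/\rho$. Finally $\|G\|\le C^\ell$, and Fact 2 with (5) gives $|\operatorname{tr}G-d|\le C^{\ell+1}d^{3/4}$ with high probability. ∎

**Proof of Lemma 4.6.** Work with formal power series in $z$, and write $\Phi_i=\Phi_{\alpha_i}(H_i,z)$. The expression
$$1-\Phi_\alpha(x,z)^{-1}=\alpha z-\frac{xz}{1-z}$$
is linear in $(\alpha,x)$. Hence $\sum_i(I-\Phi_i^{-1})=I-\Phi_\phi(H,z)^{-1}$.

Let $S$ be the sum of the products $(\Phi_{i_m}-I)\cdots(\Phi_{i_1}-I)$ over all sequences with consecutive letters distinct, including the empty sequence. Let $S_i$ be the part with $i_1=i$. Then $S_i=(S-S_i)(\Phi_i-I)$, so
$$S=(S-S_i)\Phi_i,\qquad S_i=S(I-\Phi_i^{-1}).$$
Substituting the second identity into $S=I+\sum_iS_i$ gives $S=\Phi_\phi(H,z)$. Dividing the first by $1-z$ and multiplying by $X_i^\top$ then gives
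$$\Psi_\phi(H,z)X^\top=\sum_i(S-S_i)\,\Psi_{\alpha_i}(H_i,z)X_i^\top .$$
The coefficient of $z^\ell$ is the claimed expansion.

For the second claim, $\Gamma_\omega\Gamma_{\omega'}^\top=0$ unless both words start with the same letter $i$. In that case the middle factor is $g_{r_0}(H_i)H_ig_{r_0'}(H_i)$. By (4), it equals $\alpha_i^{r_0+1}\mathbf 1\{r_0=r_0'\}I$ plus a centred polynomial in $H_i$. The centred part contributes $o_P(1)$ to the normalised trace, by Fact 3.

Now proceed outwards. If the next two letters differ, or exactly one word has ended, Fact 3 again gives $o_P(1)$. If the letters agree, replace $f_rf_{r'}$ by its mean from (5) in the same way. A nonzero limit remains only when $\omega=\omega'$, and its value is the stated product. ∎

## C Proof of Lemma 4.7

Call a random matrix $M$ with $d$ rows *isotropic* if $\|M\|\le1$ and one of the following holds:

- $OM$ has the law of $M$ for every $O\in SO(d)$;
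- $M$ is symmetric and traceless, and $OMO^\top$ has the law of $M$ for every $O\in SO(d)$.

For $\eta\in(0,1)$ and an integer $N\ge1$, put
$$R=\lfloor\eta^2d/16\rfloor,\qquad h=\eta^2dN/800.$$
A *small projection* is an orthogonal projection in $\mathbb R^d$ of rank at most $R$.

### C.1 One factor

**Lemma C.1.** Let $R\ge1$ and let $M$ be isotropic. Let $U_1,\dots,U_J$ be fixed matrices with $N$ columns, norm at most $1$, and mutually orthogonal column spaces. For fixed small projections $P_1,\dots,P_J$,
$$\Pr\big[\|P_jMU_j\|_F>\eta\sqrt N\text{ for all }j\big]\le e^{-hJ}.$$

*Proof.* Replace $M$ by $M'=OM$ or $M'=OMO^\top$, with $O$ an independent Haar matrix, and condition on $M$. Let $w$ be a unit vector and $P$ a small projection. In the first case, $\mathbb E\|PM'w\|^2\le R/d$. In the second, tracelessness gives $\mathbb E\langle w,M'w\rangle^2\le2/d$. Given this component, the rest of $M'w$ has a uniform direction in $w^\perp$. So in both cases
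$$\mathbb E\|PM'w\|^2\le\frac2d+\frac R{d-1}\le\frac{\eta^2}4 .$$

The function $\psi(O)=(\sum_j\|P_jM'U_j\|_F^2)^{1/2}$ therefore has mean at most $\eta\sqrt{JN}/2$. It is $2$-Lipschitz, because $\sum_jU_jU_j^\top\preceq I$. Apply Fact 4 with $t=\eta\sqrt{JN}/2$. ∎

### C.2 Factors seen in the wrong order

Consider players with independent inputs $\Xi_i$. A *protocol* has $T$ steps and a fixed speaking order. At each step the speaker appends a message of fixed length to a public board. The message is a function of the board and the speaker's input. A step may also have no speaker, in which case its message depends only on the board.

**Lemma C.2.** There is an absolute constant $c_0>0$ with the following property. Suppose a protocol writes $B$ bits in total, and its final board determines $Y\in\mathbb R^{d\times N}$ with $\|Y\|_F\le\sqrt N$. Let $i_0,\dots,i_m$ be players, with consecutive ones distinct, that do not form a subsequence of the speaking order. Let $M_a$ be an isotropic matrix determined by $\Xi_{i_a}$. Let $V$ be a fixed matrix with $N$ columns and $\|V\|\le1$. If
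$$(m+1)\big(B+(m+1)dN\log(3/\eta)\big)\le c_0\eta^4d^2,\tag{6}$$
then
$$\Pr\big[\langle Y,M_m\cdots M_0V\rangle>(3m+1)\eta N\big]\le(2m+1)e^{-h/2}.$$

*Proof.* For small $c_0$, condition (6) implies $N\le R$. Put $J=\lfloor R/N\rfloor$, so that $J\ge\eta^2d/(64N)$.

**Rounding and timing.** The operator-norm unit ball of $\mathbb R^{d\times N}$ contains an $\eta$-net of size at most $(3/\eta)^{dN}$. Set $V_0=V$, and let $V_{a+1}$ be the net point nearest to $M_aV_a$, with ties broken by a fixed rule.

Let $t_0$ be the first step at which $i_0$ speaks. Let $t_a$ be the first step after $t_{a-1}$ at which $i_a$ speaks. If there is no such step, the time is $T+1$. By hypothesis $t_m=T+1$. Note that $i_a$ does not speak during $[t_{a-1},t_a)$.

Let $\Pi_a$ consist of the board before step $t_a$, together with $V_1,\dots,V_a$. It takes at most $e^{B'}$ values, where $B'=B+mdN\log(3/\eta)$. Each message and each $V_a$ is determined by one input and earlier entries. So every event $\{\Pi_a=\pi\}$ has the product form $\bigcap_i\{\Xi_i\in E_{\pi,i}\}$, and the inputs remain independent given $\Pi_a$.

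Define
$$p_a=\sup_P\Pr\big[\|PM_aV_a\|_F>(2a+1)\eta\sqrt N\big],$$
where the supremum is over small projections $P$ that are functions of $\Pi_a$. Since $\Pi_0$ is independent of $\Xi_{i_0}$, Lemma C.1 gives $p_0\le e^{-h}$. We claim that, for $a\ge1$,
$$p_a\le e^{(B'+h)/J}(p_{a-1}+e^{-h})+e^{-h}.\tag{7}$$

**Conditioning.** Fix $P=P(\Pi_a)$ and condition on $\Pi_{a-1}=\pi$. The new entries of $\Pi_a$ are determined by inputs other than $\Xi_{i_a}$. Hence $(P,V_a)$ is conditionally independent of $\Xi_{i_a}$. Call its conditional law $\mathcal L_\pi$, and set
$$\tau_\pi=\sup_{Q\text{ small}}\ \Pr_{\mathcal L_\pi}\big[\|QV_a\|_F>2a\eta\sqrt N\big].$$
We have $\|V_a-M_{a-1}V_{a-1}\|_F\le\eta\sqrt N$. Choosing a nearly optimal $Q$ for each $\pi$ therefore shows that
$$\sum_\pi\Pr[\pi]\,\tau_\pi\le p_{a-1}.\tag{8}$$
For a value $w$ of $\Xi_{i_a}$, let
$$\psi_\pi(w)=\Pr_{\mathcal L_\pi}\big[\|PM_a(w)V_a\|_F>(2a+1)\eta\sqrt N\big].$$

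**A moment bound.** We bound $\mathbb E\,\psi_\pi(\Xi_{i_a})^J$ under the *unconditioned* law of $\Xi_{i_a}$. Draw independent pairs $(P^1,V^1),\dots,(P^J,V^J)$ from $\mathcal L_\pi$. The moment is the probability that all $J$ pairs satisfy the inequality defining $\psi_\pi$.

Let $Q^j$ project onto the span of the columns of $V^1,\dots,V^{j-1}$. It is a small projection. The matrices $U^j=(I-Q^j)V^j$ have norm at most $1$ and mutually orthogonal column spaces. Call $j$ *fresh* if $\|Q^jV^j\|_F\le2a\eta\sqrt N$.

If a fresh pair satisfies the inequality, then $\|P^jM_aU^j\|_F>\eta\sqrt N$. Given the pairs, Lemma C.1 thus bounds the probability by $\exp(-h\cdot\#\{\text{fresh }j\})$. Given the earlier pairs, each $j$ fails to be fresh with probability at most $\tau_\pi$. Averaging over the pairs, starting from the last, gives
$$\mathbb E\,\psi_\pi(\Xi_{i_a})^J\le(\tau_\pi+e^{-h})^J .$$

**Restoring the conditioning.** Given $\pi$, the input $\Xi_{i_a}$ has its original law conditioned on $E_{\pi,i_a}$. This event has probability at least $\Pr[\pi]$. By Hölder's inequality,
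$$\mathbb E[\psi_\pi(\Xi_{i_a})\mid\pi]\le\Pr[\pi]^{-1/J}(\tau_\pi+e^{-h}).$$
The values with $\Pr[\pi]<e^{-B'-h}$ have total probability at most $e^{-h}$. Summing over the other values and using (8) proves (7).

**Assembling the bound.** Iterating (7) gives $p_m\le(2m+1)e^{m(B'+h)/J-h}$. For small $c_0$, condition (6) implies $m(B'+h)/J\le h/2$.

Since $t_m=T+1$, the projection $P$ onto the columns of $Y$ is a function of $\Pi_m$, and it is small. Outside an event of probability $p_m$,
$$\langle Y,M_mV_m\rangle\le\sqrt N\,\|PM_mV_m\|_F\le(2m+1)\eta N .$$
Undoing the $m$ roundings changes the left side by at most $m\eta N$. ∎

### C.3 Removing the learner's stored bits

*Proof of Lemma 4.7.* Let $(i_0,\dots,i_m)$ be the reduced word of $\omega$.

**Isotropic factors.** Subtract from each factor $f_{r_a}(H_{i_a})$ of $\Gamma_\omega$ its normalised trace times $I$. On $\mathcal E$ and for a successful run, this changes $\langle u,\Gamma_\omega v\rangle$ by at most $C^{\ell+1}Kd\beta$.

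Next, divide these factors and the factor $g_{r_0}(H_{i_0})X_{i_0}^\top$ by deterministic bounds on their norms that are valid when $\|H_{i_a}\|\le4\phi$. Replace a factor by zero when that condition fails. The product of the divisors is at most $C^{\ell+1}$. The resulting matrices $M_0,\dots,M_m$ are isotropic, because $X_iO^\top$ has the law of $X_i$. Write $M=M_m\cdots M_0$.

Fix $\theta$, the rows of $X$ outside the cells of $\omega$, and a noise vector with $\|\xi\|_\infty\le2\sqrt{\log n}$. The remaining blocks $X_i$ are independent, and each determines its own labels. They are the players' inputs. Set
$$\eta=d^{-\gamma/10},\qquad N=\lceil s\,d^{\gamma/4-1}\rceil\le2d^{1-3\gamma/4},\qquad D=C\sqrt{d\log d}.$$
Let $p$ be the probability, over the inputs and $F$, that
$$\|u\|\le K\sqrt d\quad\text{and}\quad\Big\langle\frac u{K\sqrt d},\,M\frac vD\Big\rangle>(3m+1)\eta.\tag{9}$$

**Many forget sets.** Draw $N$ independent forget sets, and run the unlearner on each with the same data and stored bits. By Jensen's inequality, (9) holds in all $N$ runs with probability at least $p^N$. Let $V$ have the $N$ vectors $v/D$ as its columns. By Fact 1 and the bound on $\|\xi\|_\infty$, we have $\|V\|\le1$ except with probability $2e^{-d}$.

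Fix forget sets with $\|V\|\le1$, and fix any string $\sigma\in\{0,1\}^s$. The players can simulate all $N$ runs with $\sigma$ as the stored bits. By (H1), each stage needs the input of at most one player, who writes the $N$ new memory states on the board. By (H2), $i_0,\dots,i_m$ is not a subsequence of the speaking order. The protocol writes
$$B=TNb\le2d^{2-3\gamma/4}\log d$$
bits. The left side of (6) is $O(d^{2-3\gamma/4}\log^3d)$, and the right side is $c_0d^{2-2\gamma/5}$. So (6) holds for large $d$.

Let $Y$ have the $N$ vectors $u/(K\sqrt d)$ as its columns, with any column of norm above $1$ replaced by zero. If (9) holds in all the true runs, then $\langle Y,MV\rangle>(3m+1)\eta N$ for the string $\sigma=\mathcal A(\mathcal D)$. Lemma C.2 and a union bound over $\sigma$ give
$$p^N\le2^s(2m+1)e^{-h/2}+2e^{-d}\le e^{-h/4}+2e^{-d},$$
where we used $h\ge s\,d^{\gamma/20}/800$. Therefore, for large $d$,
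$$p\le e^{-\eta^2d/3200}+2e^{-d/N}\le\exp(-d^{\gamma/2}).$$

The same argument applies with $-u$ in place of $u$. Finally, $(3m+1)\eta K\sqrt d\,D\le Kd^{1-\gamma/11}$ for large $d$. Restoring the divisors and the traces proves the lemma. ∎

## D Proof of Theorem 6.1

Put $A=\min\{\rho,d/\varepsilon\}$.

**Lower bound.** Let $c,C$ be the constants of Theorem 4.2, and let $L=k^*+\log(K/\mu)$. Suppose $L\le\min\{c,1/(2C)\}\log A$. Then $A>1$, $L\le c\log d$ and $e^{CL}\le\sqrt A\le\rho$. Corollary 4.3 gives $\varepsilon\ge d/\sqrt A>d/A\ge\varepsilon$, a contradiction. Hence $1+k^*=\Omega(1+\log A)$.

**Conditioning of the data.** Call $X$ *regular* if $H\preceq4\phi I$ and every set of $3n/4$ rows has Gram matrix at least $\kappa I$. We show that this holds with high probability for some $\kappa=\kappa(\phi)>0$.

For a fixed unit vector and a fixed set of $3n/4$ rows, the image has norm at most $4\sqrt\phi\,t$ with probability at most $(Ct)^{3n/4}$. A union bound over row sets and a $t$-net of the sphere gives $2^n(3/t)^d(Ct)^{3n/4}$. This is $o(1)$ for a small constant $t$, since $3n/4\ge3d/2$. Passing from the net to the sphere loses at most $2\sqrt\phi\,t$, which proves the claim.

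Let $w_r$ be the minimum-norm least-squares solution on $\mathcal D_r$. Suppose $X$ is regular and $|F|\le n/4$. A gradient step of size $1/(4\phi)$ on half the retained squared loss takes one epoch and contracts the distance to $w_r$ by a factor $1-\kappa/(4\phi)$. On $\mathcal E$, both $w_r$ and the full-data solution lie within $\|\xi\|/\sqrt\kappa=O(\sqrt d)$ of $\theta$.

We round iterates and partial gradient sums to multiples of $d^{-5}$. The error per epoch is $O(d^{-3})$, which is negligible at the scales below. On these high-probability events, the memory used is $O(d\log d)$ bits.

**Retraining.** Run $O(1+\log\rho)$ gradient steps from zero. The output depends only on $\mathcal D_r$, so it is $(0,0)$-certified. With high probability it is within $\sqrt d$ of $w_r$, and hence $K_0$-accurate.

**Fine-tuning with noise** [11]. Let $\Delta=\min\{\sqrt\varepsilon,\ \varepsilon/\sqrt{8\log(1/\delta)}\}$. The learner stores one bit saying whether $X$ is regular. It also stores the full-data solution rounded to integers, or zero if that does not fit.

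If $X$ is regular and $|F|\le n/4$, the unlearner descends from the stored model until the computed gradient has norm at most $\kappa\Delta/2$. Otherwise it ignores its budget and computes $w_r$ directly. On every dataset it thus obtains a point within $\Delta$ of $w_r$. It then adds $\mathcal N(0,I)$ noise.

Take $w_r+\mathcal N(0,I)$ as the reference. In either direction, the log-likelihood ratio exceeds $\Delta^2/2+\Delta\sqrt{2\log(1/\delta)}\le\varepsilon$ with probability at most $\delta$. So the pair is $(\varepsilon,\delta)$-certified.

With high probability, the output is $K_0$-accurate and the descent takes $O(1+\log(d/\Delta^2))$ epochs. If $\varepsilon\ge8\log(1/\delta)$, then $\Delta^2=\varepsilon$. Otherwise $\varepsilon\le80\log d$ and $\Delta^2\ge1/(80\log d)$. In both cases the number of epochs is $O(1+\log(d/\varepsilon))$. Using the cheaper of the two algorithms completes the proof. ∎
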